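# Learning Graded Sparse Mechanisms Without the Selector: A Helly-Type Theorem and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A graded sparse mechanism reads a large anonymous collection of elements through weights that a selector computes from their states. Kozdoba and Mannor bounded the rate of learning such a mechanism when the weights are observed. We determine the rate when the weights are hidden and no model of the selector is available. Besides regularity, we assume only that deleting elements of total weight $t$ moves the weights by at most $\Lambda t$.

This axiom implies a Helly-type theorem: a selector that uses $k$ elements of an arbitrarily large input is determined there by its behavior on $k+\lfloor\Lambda\rfloor$ elements at a time. For $k$-sparse data with $q$-dimensional states, we prove that the minimax rate is $n^{-1/(q\min\{k+\lfloor\Lambda\rfloor,\,2k-1\})}$, however many elements are present. For weights that decay exponentially at rate $\beta$, it is $e^{-\sqrt{\beta\ln n/q}}$ up to logarithmic factors, for every $\Lambda$.

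Finally, suppose that no element ever loses weight when another is deleted, as with kernels and sparsemax. Then the rate $n^{-1/(qk)}$ of a known selector is attained up to logarithmic factors, and learning is possible in polynomial time for fixed $k$ and $q$.

## 1 Introduction

A bird in a flock, a pedestrian and a query token each respond to a few of the many elements around them, and which few depends on the state. Kozdoba and Mannor (2026) model such a response by two maps. A *selector* assigns a probability vector of weights to the elements. A *mechanism* turns the weighted elements into an output, and no element influences it by more than its weight allows. They show that a learner who is handed the weights can learn the mechanism at a rate set by their sparsity, independently of the number $d$ of elements.

Outside a simulator the weights are not handed over. Which neighbors an animal attends to is itself a research question (Ballerini et al., 2008), and networks fitted to trajectories learn the weights together with the response (Kipf et al., 2018; Heras et al., 2019). Learning the selector is the first open question of Kozdoba and Mannor. We study it with no parametric or other prescribed family of selectors. The learner sees the states of all the elements and one output, and knows neither map.

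Sparsity alone is then of no use. The choice of the few relevant elements may depend on all the others, and a Lipschitz selector that reads only two elements can be as hard to learn as a generic function of all $d$ (Proposition 4.4). So we ask what makes state-dependent sparsity learnable, and how much of the rate is lost by not knowing where to look.

**Axioms and representation.** We add one axiom, which extends the cap on influence from the mechanism to the selector: deleting elements of total weight $t$ changes the weights by at most $\Lambda t$. The ball, the view cone, nearest neighbors and every normalized kernel satisfy it with $\Lambda=1$.

The axiom has a local-to-global consequence. Suppose that a set of elements keeps all the weight whenever it is shown together with at most $\lfloor\Lambda\rfloor$ others. Then it keeps all the weight in the full system. This holds in a stable form (Theorem 3.2), so the relevant elements can be found from a table of small systems.

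**Complexity.** For states in $[0,1]^q$ and data on which $k\ge2$ elements carry the weight, the rates are as follows.

| Information on the selector | Minimax rate |
|---|---|
| The selector is given | $n^{-1/(qk)}$ |
| The axiom holds with $\Lambda=1$ on all inputs | $n^{-1/(qk)}$, up to $\ln^3 n$ |
| The axiom holds on the data and their subsets | $n^{-1/(q\min\{k+\lfloor\Lambda\rfloor,\,2k-1\})}$ |
| The selector is only Lipschitz | no faster than $n^{-1/(qd)}$ |

The third line is a staircase. The constant $\Lambda$ looks like a Lipschitz constant, yet its integer part enters the exponent, and the dimension never quite doubles. With graded weights the effective $k$ grows with $n$, and the extra elements drop out of the leading order.

Our contributions are four. **(i)** *Representation.* We prove a Helly-type theorem for selectors, and deduce a guarantee of generalization from small systems to large ones (Theorem 3.2, Corollary 3.3). **(ii)** *Minimax rates.* We prove matching upper and lower bounds for exact sparsity and for exponential profiles, free of $d$ (Theorems 4.2 and 4.3). **(iii)** *Competitive selectors.* We show that an unknown selector with $\Lambda=1$ on all inputs costs only logarithms (Theorem 4.5). **(iv)** *An algorithm.* We learn with such a selector in polynomial time, with no independence assumption on the elements (Theorem 4.6).

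## 2 Literature

**Graded sparse mechanisms.** The mechanisms, the sparsity profile and the noiseless absolute-loss problem are those of Kozdoba and Mannor (2026). Suppose the weights are given and are Lipschitz functions of the selected values. Their Theorems 4.4 and 4.5 then give $n^{-1/(qk)}$ at sparsity $k$, for $qk\ge3$, and $e^{-\sqrt{\beta\ln n}}$ under an exponential profile, for $q=1$. These are our benchmarks. Their analysis takes place in a metric space of weighted configurations, whose points our learner cannot observe.

**Input-dependent sparsity.** Takakura and Suzuki (2023) obtain dimension-free rates when an unknown importance function ranks the tokens. They require it to be well separated and to have a fixed anisotropic smoothness, so the ranking is itself a function of effectively few fixed positions. In Mousavi-Hosseini et al. (2025) the relevant positions are part of the input. Golowich et al. (2025) prove length generalization for $k$ tokens planted in an i.i.d. background, at the level of the population risk. Our selectors may read all the elements symmetrically, and the elements may be dependent.

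**Interaction kernels and attention.** Lu et al. (2019) and Zucker et al. (2025) prove rates free of the number of particles for sums of pairwise interactions. Bhattamishra et al. (2026) learn softmax attention from queries. We assume no additive or parametric form and use passive samples only.

**Choice functions.** The closest structural results concern unweighted selection. The *outcast* condition says that deleting unchosen alternatives leaves the choice unchanged. Brandt and Harrenstein (2011, Theorem 2) show that under it the chosen set is the winner of pairwise contests between sets. This is the exact, set-valued form of the case $\ell=k$ of our Theorem 3.2. Their Theorem 3 tests a set against single outsiders under a further expansion axiom, as do the violator spaces of Gärtner et al. (2008). Our axiom at $\Lambda=1$ is the regularity condition of stochastic choice (Block and Marschak, 1960). To our knowledge, the threshold $\lfloor\Lambda\rfloor$, its stable form and the statistical consequences are new.

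**Tools.** Appendix B uses decision lists (Rivest, 1987) and a variant of the halving argument of Yannakakis (1991). It also uses region growing in directed graphs (Seymour, 1995; Leighton and Rao, 1999), in a form close to the decomposition of Bernstein et al. (2022).

## 3 Selector Axioms and Representation

### 3.1 Axioms

**Scenes and selectors.** The state space is $\Omega=[0,1]^q$ with the sup metric $\rho$. A *scene* is a nonempty finite tuple $X=(x_1,\dots,x_d)$ of states, and $X_S$ is the sub-scene indexed by a nonempty $S\subseteq[d]$. For scenes of equal length put $\rho(X,X')=\max_i\rho(x_i,x_i')$. A *domain* is a set of scenes closed under permutations and under taking sub-scenes.

A *selector* $c$ assigns to every scene of its domain a probability vector $c(X)$ on its elements, and commutes with permutations. We regard $c(X_S)$ as a vector on $[d]$ that vanishes off $S$. For weight vectors we write $\mu(S)=\sum_{i\in S}\mu_i$ and use the total variation distance
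$$\|\mu-\nu\|=\sum_i(\mu_i-\nu_i)_+=\max_S|\mu(S)-\nu(S)|.$$
The *tail* $T_k(X)$ is the weight that $c(X)$ leaves outside its $k$ heaviest elements. All sets and maps are Borel.

**Definition 3.1 (The axioms).** Let $\Lambda\ge1$ and $L\ge0$. The following conditions are imposed on the scenes of the domain.

- **(D)** *(deletion)* $\|c(X)-c(X_S)\|\le\Lambda\,c(X)([d]\setminus S)$ for every nonempty $S$.
- **(R)** *(regularity)* $\|c(X)-c(X')\|\le L\rho(X,X')$ for scenes of equal length.

Throughout, $\lambda=\lfloor\Lambda\rfloor$. The left side of (D) is the deleted weight plus the weight lost by the survivors. Hence $\Lambda=1$ says exactly that a deletion never lowers the weight of a survivor. We call such a selector *competitive*. A larger $\Lambda$ allows elements that matter only in company.

**Mechanisms.** Fix $d$. A *mechanism* is a function $f(X,\mu)\in[0,1]$ of a scene of length $d$ and a weight vector, invariant under simultaneous permutations, such that
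$$|f(X,\mu)-f(X',\nu)|\le\sum_i\mu_i\,\rho(x_i,x_i')+\|\mu-\nu\|.$$
Up to an additive constant, this is the unit ball of the conservative class of Kozdoba and Mannor on the value space $\Omega$.

The *response* is $g(X)=f(X,c(X))$. It is defined on shorter scenes too, by padding them with elements of weight zero, and
$$|g(X)-g(X_S)|\le\|c(X)-c(X_S)\|.\tag{1}$$
Under (R), $g$ is $(L+1)$-Lipschitz on the scenes of each length in the domain.

**The learning problem.** A *design* $Q$ is a law on the scenes of length $d$ in the domain. The domain need contain nothing but the data and their sub-scenes. The learner receives $n$ independent pairs $(X,g(X))$ with $X\sim Q$ and returns a function $\hat g$. Its *risk* is $\mathbb E\int|\hat g-g|\,dQ$. It knows the numerical parameters of the class, but not $f$, $c$, $Q$ or the domain.

### 3.2 Representation

For a scene $X$ and a nonempty $B\subseteq[d]$, define the *exposure* of $B$ to $\ell$ outsiders by
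$$v_\ell(B)=\max\bigl\{c(X_{B\cup E})(E):\ E\subseteq[d]\setminus B,\ |E|\le\ell\bigr\}.$$
It is the most weight that $\ell$ elements can take from $B$ when all the others are absent. For $\min\{\lambda,k\}\le\ell\le k$ put
$$\Gamma_{k,\ell}=\prod_{j=\ell+1}^{k}\Bigl(1-\frac{\Lambda}{j}\Bigr)^{-1}.$$
Then $\Gamma_{k,k}=1$. Also $\Gamma_{k,\ell}\le C_\Lambda k^\Lambda$, because $-\ln(1-\Lambda/j)=\Lambda/j+O_\Lambda(j^{-2})$ for $j>\Lambda$.

**Theorem 3.2 (Representation).** *Let $c$ satisfy (D), let $X$ be in its domain, and let $k\ge1$ and $\min\{\lambda,k\}\le\ell\le k$.*

*(i) For every nonempty $B\subseteq[d]$,*
$$\Lambda^{-1}v_\ell(B)\ \le\ c(X)([d]\setminus B)\ \le\ \Gamma_{k,\ell}\,v_\ell(B)+\Lambda T_k(X).$$

*(ii) If $\hat B$ minimizes $v_\ell$ among the nonempty sets of at most $k$ elements, then*
$$\|c(X)-c(X_{\hat B})\|\le2\Lambda^2\,\Gamma_{k,\ell}\,T_k(X).$$

Part (ii) recovers the weights, up to the tail, from sub-scenes of at most $k+\lambda$ elements. The reason for the threshold is an averaging argument. If $j>\Lambda$ outsiders hold weight $t$, the lightest of them holds at most $t/j$. Deleting it moves at most $\Lambda t/j<t$, so the others still hold some weight.

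**Corollary 3.3 (From small scenes to large ones).** *Let $c$ and $c'$ satisfy (D) on the sub-scenes of $X$, and let $\|c(X_S)-c'(X_S)\|\le\eta$ whenever $|S|\le k+\lambda$. Then*
$$\|c(X)-c'(X)\|\le C_\Lambda\,d^{\Lambda}\bigl(\eta+T_k(X)\bigr),$$
*where the tail is that of $c$.*

No sparsity is assumed of $c'$. A competitive model that agrees with a competitive selector on all scenes of at most $k+1$ elements agrees with it on every $k$-sparse scene of any size.

## 4 Complexity

### 4.1 Rates from the sparsity profile

Divide $\Omega$ into $M^q$ cubes of side $1/M$, and let $[X]$ be the scene $X$ with each state moved to the center of its cube. The first bound covers discontinuous selectors as well as Lipschitz ones.

**Theorem 4.1 (Learning without the selector).** *Let $k,M\ge1$ and $\min\{\lambda,k\}\le\ell\le k$. There is a learner whose risk is at most*
$$8\Lambda^2\,\Gamma_{k,\ell}\Bigl(\mathbb E_QT_k+\eta_M+\frac2M\Bigr)+\frac{2k(\ell+1)\,M^{q(k+\ell)}\ln(M+1)}{n}$$
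*for every $d$, every mechanism and every design, in each of two cases:*

*(a) $c$ satisfies (D) and (R), and $\eta_M=L/M$;*

*(b) $c$ satisfies (D) on all scenes, and $\eta_M=\mathbb E_Q\|c(X)-c([X])\|$.*

With $\ell=k$ the factor $\Gamma_{k,\ell}$ is one. So in case (a), any bound on the mean tail that tends to zero gives a rate free of $d$. The next two theorems find the optimal rate for two kinds of profile. A design is *$k$-sparse* if $T_k=0$ almost surely. It has an *exponential profile* with constants $A\ge1$ and $\beta>0$ if $\mathbb E_QT_j\le Ae^{-\beta j}$ for all $j$.

**Theorem 4.2 (A single sparsity level).** *Let $k\ge2$, $\Lambda\ge1$, $L\ge6$ and*
$$s=\min\{k+\lfloor\Lambda\rfloor,\ 2k-1\}.$$
*Let $\mathcal R_n$ be the minimax risk over all mechanisms, all selectors satisfying (D) and (R), and all $k$-sparse designs. For all $n\ge1$ and $d\ge s$,*
$$C^{-1}n^{-1/(qs)}\ \le\ \mathcal R_n\ \le\ C\,n^{-1/(qs)},$$
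*where $C$ depends only on $k,q,\Lambda,L$.*

The lower bound is due to the selector alone. It holds when the mechanism is a known weighted mean and the weights of the training scenes are revealed. In the hard instance two teams of $s-k$ elements compete for a little weight, and a team counts only when it is complete. The outcome depends on the states of the losing team, although that team receives no weight.

**Theorem 4.3 (Exponential profiles).** *Let $\Lambda\ge1$ and $L\ge6$. Let $\mathcal R_n$ be the minimax risk over all mechanisms, all selectors satisfying (D) and (R), and all designs with exponential profile $(A,\beta)$. For $n\ge2$ and $d\ge\sqrt{\ln n/(q\beta)}+3$,*
$$C^{-1}(\ln n)^{-1}e^{-\sqrt{\beta\ln n/q}}\ \le\ \mathcal R_n\ \le\ C(\ln n)^{\Lambda/2}e^{-\sqrt{\beta\ln n/q}},$$
*where $C$ depends only on $A,\beta,q,\Lambda,L$. The upper bound holds for every $d$. It also holds in case (b) of Theorem 4.1, provided that $\eta_M\le L/M$ for all $M$.*

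Here $\Lambda$ affects only the logarithm. For $q=1$ the upper bound is, up to that factor, the one that Kozdoba and Mannor prove with the weights given.

**Proposition 4.4 (Regularity is not enough).** *Let $d\ge3$. If only (R) is assumed, with $L\ge6$, the minimax risk over $2$-sparse designs is at least $C_d^{-1}n^{-1/(qd)}$.*

### 4.2 Competitive selectors

At $\Lambda=1$, Theorem 4.2 charges one extra element. The usual selectors, however, are competitive on *all* scenes, including unions of scenes that never occur together in the data. This removes the extra element.

We use the following form of regularity:

- **(R\*)** $\|c(X)-c(X')\|\le L\rho(X,X')$ for $Q$-almost every $X$ and every $X'\in\Omega^d$.

**Theorem 4.5 (Competitive selectors cost only logarithms).** *Let $k\ge2$. Consider all mechanisms, all selectors that are competitive on all scenes, and all $k$-sparse designs satisfying (R\*). There is a learner whose risk, for every $d$ and $n\ge2$, is at most*
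$$C\,n^{-1/(qk)}\ln^3n,$$
*where $C$ depends only on $k,q,L$. For $d\ge k$ and $L\ge3$, no learner has worst-case risk below $C^{-1}n^{-1/(qk)}$, even if it is given the selector.*

*If (R\*) is replaced by the condition $Q\{c(X)\ne c([X])\}\le L/M$ for all $M$, there is a learner with risk at most $Cn^{-1/(qk+1)}\ln^2n$.*

The proof considers the relation "one group of $k$ elements keeps its weight in the presence of another". Competition forces the response to be almost constant along every short cycle of this relation. Long cycles can be cut at a small cost, and what remains is a ranking of the groups. The response is then approximately a median of a few rules of the form "find the highest-ranked group that is present and output its value".

**Theorem 4.6 (Polynomial time).** *For selectors that are competitive on all scenes and $k$-sparse designs satisfying (R\*), there is an algorithm that attains risk $\varepsilon$ from $(1/\varepsilon)^{O(k^2q^2)}$ examples in time $d\,(1/\varepsilon)^{O(k^2q^2)}$. This holds for every $\varepsilon\le1/(10(L+1))$, with absolute constants in the exponents.*

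## 5 Examples

**Which rules satisfy (D).** A normalized kernel $c_i\propto K(x_i)$ is competitive for every $K\ge0$, with uniform weights when all terms vanish. This includes softmax, the ball and the view cone. The $k$ nearest neighbors, with ties averaged, are competitive, and so is every fixed mixture of competitive rules.

Sparsemax (Martins and Astudillo, 2016) has weights $(a(x_i)-\theta)_+$, with $\theta$ chosen to normalize them. A deletion can only lower $\theta$, so it is competitive. If the score $a$ is $L_0$-Lipschitz, moving the scene by $r$ moves $\theta$ by at most $L_0r$. On a $k$-sparse design only $k$ weights can decrease, so (R\*) holds with $L=2kL_0$ for every $d$.

Uniform weights on the Voronoi neighbors, or on the visible neighbors, are not competitive, since one deletion can expose several elements. But deleting unselected elements changes nothing. On a domain where at most $k$ are selected, they therefore satisfy (D) with $\Lambda=k$.

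**Flocking.** Take as the state of a particle its heading and its position in a fixed window around the focal particle, so that $q=3$. Particles outside the window are placed at a corner beyond the interaction range. Let $K$ be the indicator of a ball, or a Lipschitz kernel cut off at a ball, with $K(0)>0$.

The focal particle contributes $K(0)$ to the normalizer. Rounding therefore changes the weights by at most $\sum_i|K(p_i)-K([p_i])|/K(0)$, where the $p_i$ are the relative positions. If the other particles have bounded intensity in and near the interaction range, this has mean $O(1/M)$. Theorem 4.3 then applies under an exponential profile, which Kozdoba and Mannor observe in their simulations of the ball and Gaussian rules. The learner needs neither the radius nor the kernel, and need not know that the rule is a kernel.

## 6 Conclusions and Future Work

State-dependent sparsity can be learned without the selector, provided that the selector is itself insensitive to the elements it ignores. The price is $\min\{\lfloor\Lambda\rfloor,k-1\}$ further elements in the exponent, and it is only logarithmic for selectors that are competitive everywhere. These comparisons are at equal $q$: our learner must resolve every coordinate of the state that the selector reads, even one that the mechanism ignores. The results concern prediction from noiseless labels, and do not claim to identify the weights from those labels.

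Two questions remain. The first is the exponent when (D) holds on all scenes. It is $qk$ at $\Lambda=1$ and at least $q(2k-1)$ at $\Lambda=2k$ (Remark C.3), and we do not know it in between. The second is computational. Our rate-optimal learners use exhaustive search, and the polynomial-time learner is not rate-optimal. We do not know whether both can be had at once, or whether polynomial time is possible for $\Lambda>1$.

## A Proofs for Section 3

Let $H$ be a set of $\min\{k,d\}$ heaviest elements of $c(X)$. Write $T=T_k(X)$ and $\Gamma=\Gamma_{k,\ell}$.

**Proof of Theorem 3.2(i).** For $E$ disjoint from $B$ put $t(E)=c(X_{B\cup E})([d]\setminus B)$. By (D) and $\Lambda\ge1$,
$$t(E)\le c(X)(E)+\Lambda\,c(X)([d]\setminus(B\cup E))\le\Lambda\,c(X)([d]\setminus B).$$
This is the left inequality, for any $\ell$.

For the right one, start with $E=H\setminus B$. The elements outside $B\cup E$ have weight at most $T$, so (D) gives
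$$c(X)([d]\setminus B)\le t(E)+\Lambda T.$$
Suppose that $j=|E|>\ell$. As $j\le k$, we have $\ell<k$, hence $\ell\ge\lambda$ and $j>\Lambda$. Let $i$ be the lightest element of $E$ in the scene $X_{B\cup E}$. Its weight is at most $t(E)/j$, so (D) in that scene gives
$$t(E\setminus\{i\})\ge(1-\Lambda/j)\,t(E).$$
Repeating until at most $\ell$ outsiders remain yields $t(H\setminus B)\le\Gamma v_\ell(B)$. ∎

Part (ii) is the case $\eta=0$ of the next lemma.

**Lemma A.1 (Approximate minimizers).** *If $v_\ell(\hat B)\le v_\ell(H)+2\eta$, then $\|c(X)-c(X_{\hat B})\|\le2\Lambda\Gamma(\Lambda T+\eta)$.*

*Proof.* The left inequality gives $v_\ell(H)\le\Lambda T$. The right one gives
$$c(X)([d]\setminus\hat B)\le\Gamma(\Lambda T+2\eta)+\Lambda T\le2\Gamma(\Lambda T+\eta).$$
Now apply (D). ∎

**Proof of Corollary 3.3.** Under $c'$, the exposure of $H$ to $\lambda$ outsiders is at most $\Lambda T+\eta$. Apply Theorem 3.2(i) to $c'$ with $d$ in place of $k$, so that its tail vanishes. This gives $c'(X)([d]\setminus H)\le C_\Lambda d^\Lambda(\Lambda T+\eta)$. Pass from $c(X)$ to $c'(X)$ through $c(X_H)$ and $c'(X_H)$, using (D) for the first and last steps. ∎

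## B Proofs for Section 4

### B.1 Two statistical lemmas

Both are standard consequences of the union bound. All function classes take values in $[0,1]$.

**Lemma B.1 (One scale).** *Empirical risk minimization over a finite class $\mathcal H$ has risk at most $2\min_{h\in\mathcal H}\int|h-g|\,dQ+2\ln|\mathcal H|/n$.*

*Proof.* Let $r(h)$ and $\hat r(h)$ be the population and empirical losses. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\,e^{n(r(h)/2-\hat r(h))}\le1$. By Jensen's inequality, $\mathbb E\max_h(r(h)/2-\hat r(h))\le\ln|\mathcal H|/n$. Finally, $\mathbb E\min_h\hat r(h)\le\min_hr(h)$. ∎

**Lemma B.2 (All scales).** *For $1\le j\le J$, let $\mathcal H_j$ be a class with $\ln|\mathcal H_j|\le b_j$ that contains a function within $2^{-j}$ of $g$ almost surely. There is a learner, depending only on these classes, with risk at most*
$$2^{1-J}+\frac4n\sum_{j=1}^J2^{-j}(b_j+1).$$
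*In particular, if such classes exist for all $j$ with $b_j\le C2^{\alpha j}$ and $\alpha>1$, the risk is $O(n^{-1/\alpha})$.*

*Proof.* Choose $h_j\in\mathcal H_j$ within $2^{-j}$ of every training label, and let $p_j=Q\{|h_j-g|>2^{-j}\}$. The union bound gives $\Pr(p_j>t)\le e^{b_j-nt}$, so
$$\mathbb Ep_j\le(b_j+1)/n.\tag{2}$$
At a scene $X$ let $I_0=[0,1]$ and $I_j=[h_j(X)-2^{-j},h_j(X)+2^{-j}]$. Output the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_j$.

If $g(X)$ lies in every interval, the error is at most $2^{1-J}$. If $I_j$ is the first interval that misses $g(X)$, both $g(X)$ and the output lie in $I_{j-1}$, and the error is at most $2^{2-j}$. Integrate. For the last claim take $2^J\asymp n^{1/\alpha}$. ∎

### B.2 Tables, and the upper bounds of Section 4.1

A pair of *tables* consists of functions $u(Y;Z)$ and $y(Y)$ with values in $[0,1]$. Here $Y$ is a tuple of between $1$ and $k$ states, and $Z$ is a tuple of between $1$ and $\ell$ states. The tables define a predictor $h_{u,y}$ as follows. Given $X$, choose a nonempty $\hat B$ of size at most $k$ that minimizes
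$$\max\{u(X_B;X_E):\ E\subseteq[d]\setminus B,\ 1\le|E|\le\ell\},$$
and output $y(X_{\hat B})$. An empty maximum is zero, and ties are broken in a fixed order.

The tables are *$\eta$-accurate at $X$* if, for all such $B$ and $E$,
$$|u(X_B;X_E)-c(X_{B\cup E})(E)|\le\eta\qquad\text{and}\qquad|y(X_B)-g(X_B)|\le\eta.$$
In that case $\hat B$ satisfies the hypothesis of Lemma A.1, and (1) gives
$$|h_{u,y}(X)-g(X)|\le3\Lambda^2\Gamma_{k,\ell}\,(T_k(X)+\eta).\tag{3}$$

**Proof of Theorem 4.1.** Let $\mathcal H$ consist of the predictors whose tables depend only on the cubes of their arguments and take values in $\{0,1/M,\dots,1\}$. Then
$$\ln|\mathcal H|\le k(\ell+1)M^{q(k+\ell)}\ln(M+1).$$

In case (a), for each tuple of cubes that contains a scene of the domain, pick one such scene and round its true table entries. By (R) these tables are $(L+2)/M$-accurate on the design, and (3) applies.

In case (b), round the true entries at the centers of the cubes, and apply (3) at $[X]$ with $\eta=1/M$. Put $\Delta=\|c(X)-c([X])\|$. Then $T_k([X])\le T_k(X)+\Delta$ and $|g(X)-g([X])|\le\Delta+1/M$, while $h_{u,y}(X)=h_{u,y}([X])$.

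In both cases some member of $\mathcal H$ has loss at most $4\Lambda^2\Gamma_{k,\ell}(\mathbb E_QT_k+\eta_M+2/M)$. Apply Lemma B.1. ∎

**Proof of the upper bound in Theorem 4.3.** Put $z=\sqrt{\ln n/(q\beta)}$, $k=\lfloor z\rfloor-\lambda-2$, $\ell=\lambda$ and $M=\lfloor e^{\beta k}\rfloor$. We may assume that $n$ is large enough for $k\ge\lambda$. Since $k(k+\lambda+2)\le z^2$,
$$M^{q(k+\lambda)}\le e^{q\beta k(k+\lambda)}\le n\,e^{-2\beta k}.$$
Theorem 4.1 bounds the risk by $Ck^\Lambda e^{-\beta k}+Ck^2e^{-2\beta k}\le C'z^\Lambda e^{-\beta z}$, and $\beta z=\sqrt{\beta\ln n/q}$. ∎

**Proof of the upper bound in Theorem 4.2.** We use two classical facts. A $[0,1]$-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant and range (McShane, 1934). For $0<\eta\le1$, the $L'$-Lipschitz functions $[0,1]^\alpha\to[0,1]$ have a sup-norm $\eta$-net of log-cardinality at most $C(\alpha,L')\eta^{-\alpha}$ (Kolmogorov and Tikhomirov, 1959).

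By (R) the true tables are $(L+1)$-Lipschitz on the domain. So there is a fixed family of tables, of log-cardinality at most $C\eta^{-q(k+\ell)}$, one of which is $\eta$-accurate on the whole design.

*The case $\lambda\le k-1$.* Take $\ell=\lambda$, so that $k+\ell=s$. Since $T_k=0$, inequality (3) supplies the classes of Lemma B.2 with $b_j\le C2^{qsj}$.

*The case $\lambda\ge k$.* We first find one element of positive weight. Use tables with $\ell=k$ and the fixed accuracy $\eta_0=1/(5\Lambda k)$. There are boundedly many of these. By Lemma A.1, accurate ones yield a set $B_0$ with $\|c(X)-c(X_{B_0})\|\le2\Lambda\eta_0$. Let $a$ be the element of $B_0$ that maximizes $u(X_{B_0\setminus\{a\}};x_a)$, or its only element. Then
$$c_a(X)\ge1/k-2\eta_0-2\Lambda\eta_0>0.$$

Now use a second pair of tables, $\eta$-accurate with $\ell=k-1$, and minimize only over sets that contain $a$. The support $H$ of $c(X)$ is such a set and has exposure zero. So the minimizer satisfies $v_{k-1}(\hat B)\le2\eta$. Both $H$ and $\hat B$ contain $a$, hence $|H\setminus\hat B|\le k-1$. By (D), $c(X_{\hat B\cup H})=c(X)$, and therefore
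$$c(X)([d]\setminus\hat B)=c(X_{\hat B\cup H})(H\setminus\hat B)\le2\eta.$$
The output is thus within $(2\Lambda+1)\eta$ of $g(X)$. These predictors form a class of log-cardinality at most $C\eta^{-q(2k-1)}$, and Lemma B.2 applies. ∎

### B.3 Competitive selectors: short cycles

From here to the end of Appendix B, $c$ is competitive on all scenes. Fix $M\ge2$ and put $\tau=L/M$ and $P=M^{qk}$. Call a scene $X$ of length $d$ *typical* if $T_k(X)=0$ and $\|c(X)-c([X])\|\le\tau$. Under (R\*), almost every scene of a $k$-sparse design is typical.

We represent a multiset of cube centers as the set of pairs $(z,j)$ such that the center $z$ occurs at least $j$ times. Inclusion, union and intersection then have their usual meaning. By equivariance $c$ is defined on these sets, and copies of one center have equal weights.

A *pattern* is a multiset of $\min\{k,d\}$ centers, so there are at most $P$ patterns. A scene $X$ *shows* the pattern $p$ if $p\subseteq[X]$. The *head* of a typical $X$ is the pattern formed by the heaviest elements of $c([X])$, with ties broken by a fixed rule that prefers lower copy numbers. It carries weight at least $1-\tau$ in $[X]$. Hence
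$$|g(X)-g(\mathrm{head}(X))|\le\xi:=1/M+2\tau.\tag{4}$$

Form a directed graph on the heads of typical scenes. Draw an arc $p\to p'$, and say that $p$ *beats* $p'$, if some typical scene with head $p$ shows $p'$.

**Lemma B.3 (Short cycles).** *If $p$ and $p'$ lie on a closed walk of length $r$, then $|g(p)-g(p')|\le2r\tau$.*

*Proof.* We may assume $r\tau<1$. Let the walk be $p_1\to\dots\to p_r\to p_{r+1}=p_1$, and put $U=\bigcup_ip_i$ and $I=\bigcap_ip_i$.

The set $p_i$ has weight at least $1-\tau$ in a rounded scene containing $p_i\cup p_{i+1}$. By competition it has at least that weight in the scene $p_i\cup p_{i+1}$. So $p_{i+1}\setminus p_i$ has weight at most $\tau$ there. By competition again, it has weight at most $\tau$ in the larger scene $U$.

Every element of $U\setminus I$ belongs to some $p_{i+1}\setminus p_i$, because the walk is closed. Thus $c(U)(I)\ge1-r\tau$, and in particular $I$ is nonempty. A third use of competition gives $c(p_i)(I)\ge1-r\tau$. By (D) and (1), $|g(p_i)-g(I)|\le r\tau$ for every $i$. ∎

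The next lemma is the usual region-growing argument, included for completeness.

**Lemma B.4 (Cutting the long cycles).** *Consider a directed graph on at most $P$ vertices, $P\ge2$, with a probability measure $\pi$ on the vertices. There is a sequence of disjoint vertex sets, called clusters, such that:*

- *their union has measure at least $3/4$;*
- *no arc leads from a cluster to an earlier one;*
- *any two vertices of a cluster lie on a closed walk of length at most $4R$, where $R=O(\ln^2P)$.*

*Proof.* Let $\pi'$ be the average of $\pi$ and the uniform measure, so that every vertex has mass at least $1/(2P)$. Put $\theta=1/(8\log_2P)$, and let $R$ be the least integer with $(1+\theta)^R>2P$.

We process a vertex set $V$ recursively, with distances taken in the subgraph it induces. If all distances are at most $2R$, then $V$ is a cluster. Otherwise choose $a,b$ with $\mathrm{dist}(a,b)>2R$. The out-ball of $a$ and the in-ball of $b$ of radius $R$ are disjoint, so one of them has at most $|V|/2$ vertices. Let $V_0\subseteq\dots\subseteq V_R$ be the balls with that center and direction.

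Some $j<R$ satisfies $\pi'(V_{j+1})\le(1+\theta)\pi'(V_j)$, since otherwise $\pi'(V_R)>1$. Discard $V_{j+1}\setminus V_j$, and process $V_j$ and $V\setminus V_{j+1}$. For an out-ball, no arc leads from the first of these sets to the second, and we place the clusters of $V_j$ last. For an in-ball, no arc leads from the second to the first, and we place them first.

Charge the discarded mass, at most $\theta\pi'(V_j)$, to the vertices of $V_j$ in proportion to their masses. Each time a vertex is charged, the set containing it at least halves in size. So the total discarded $\pi'$-mass is at most $\theta\log_2P=1/8$, and the discarded $\pi$-mass is at most $1/4$. ∎

### B.4 The upper bounds in Theorem 4.5

A *list* is a sequence of distinct patterns, each with a value in $\{0,1/M,\dots,1\}$. On a scene it outputs the value of the first pattern shown, or $0$ if there is none.

Take clusters from Lemma B.4 in the graph of heads. List their members cluster by cluster, giving $p$ the rounded value of $g(p)$. Let $X$ be a typical scene whose head $p$ is listed, and let $p'$ be the first listed pattern that $X$ shows. Then $p'$ comes no later than $p$, and $p\to p'$. So they lie in one cluster. By Lemma B.3 and (4), the error of the list at $X$ is at most
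$$\xi+8R\tau+1/M\le C\ln^2M/M.\tag{5}$$

Lemma B.4 holds for every $\pi$. By the minimax theorem there is a distribution on such lists that includes each head with probability at least $3/4$. Draw $t$ independent lists, where $t$ is the least odd integer above $8\ln P$. By Hoeffding's inequality, a given head is missing from half or more of them with probability at most $e^{-t/8}<1/P$. Hence some $t$ lists include every head in a majority of them, and their median obeys (5) at every typical scene.

The class of all medians of $t$ lists does not depend on $f$, $c$ or $Q$. Its log-cardinality is at most
$$tP\ln\bigl(P(M+1)+1\bigr)\le CM^{qk}\ln^2M.\tag{6}$$

Under (R\*), put $\alpha=qk\ge2$ and use $M_j=\lceil C'j^22^j\rceil$ at level $j$, with $C'$ large. By (5) and (6), Lemma B.2 applies with $b_j\le C2^{\alpha j}j^{2\alpha+2}$. For large $n$ let $J$ be the largest integer with $2^{\alpha J}J^{2\alpha+2}\le n$. The risk is at most
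$$C2^{-J}\le C''n^{-1/\alpha}(\ln n)^{2+2/\alpha},$$
and $2+2/\alpha\le3$.

Under the alternative hypothesis, the atypical scenes have probability at most $L/M$. Lemma B.1 gives risk at most $C(1/M+M^{qk}/n)\ln^2M$. Take $M\asymp n^{1/(qk+1)}$. ∎

### B.5 Proof of Theorem 4.6

Put $r=\lceil2/\varepsilon\rceil\ge20(L+1)$ and $M=\lceil10(L+1)r^2\rceil\le r^3$. Then $4r\tau+2\xi<1/r$.

Fix $i\in\{0,\dots,r-1\}$. Call a typical scene *low* if $g(X)\le i/r$, and *high* if $g(X)\ge(i+1)/r$. By (4) and Lemma B.3, the head of a low scene and the head of a high scene are distinct, and lie on no common closed walk of length at most $2r$.

A *test* is a set of at most $W=12qk+1$ patterns. A scene *passes* it if it shows all of them.

*Claim.* For every nonempty finite family of scenes, each low or high, there is a test such that the members passing it form a nonempty family that is entirely low or entirely high.

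Let $\mathcal A$ and $\mathcal B$ be the sets of heads of the low and of the high members, and suppose both are nonempty. We show that some head in one set is beaten by at most a fraction $r^{-1/2}$ of the other set. If not, draw $r$ independent uniform heads from each set. With probability at least $1-2re^{-\sqrt r}>0$, every drawn head is beaten by a drawn head of the other set. Following these arcs backwards gives a cycle of length at most $2r$ that meets both sets, which is impossible.

Add such a head $p$ to the test, and keep only the members that show $p$. The family stays nonempty, since $p$ is the head of a member. Every remaining head on the other side beats $p$. So the product $|\mathcal A||\mathcal B|$ is multiplied by at most $r^{-1/2}$. It starts at no more than $P^2\le r^{6qk}$, so it vanishes within $W$ steps. This proves the claim.

*The algorithm.* For each $i$, run Rivest's greedy procedure on the low and high training scenes. Find a test as in the claim by enumeration. Append it to a decision list, with output $1$ if the scenes passing it are high and $0$ if they are low. Remove those scenes and repeat. Call the resulting classifier $h_i$, with default output $0$, and return $\hat g=r^{-1}\sum_ih_i$.

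There are $F\le(P+1)^W=r^{O(k^2q^2)}$ tests, and none is used twice in a list. So there are at most $(2F+1)^F$ lists. Take $n=\lceil r(F\ln(2F+1)+1)\rceil$. As in (2), the probability that a fresh scene is low or high and is misclassified by $h_i$ is at most $1/r$.

A typical scene is neither low nor high for at most one index $i$. Hence $|\hat g-g|\le(1+N)/r$, where $N$ is the number of classifiers that err on it. Since $\mathbb EN\le1$, the risk is at most $2/r\le\varepsilon$.

Each scene is read once, in time linear in $d$, to form its histogram of cubes. The remaining work is polynomial in $n$ and $F$. ∎

## C Lower bounds

### C.1 The device: two competing teams

**Lemma C.1 (Unseen points).** *Let the design be uniform on at least $2n$ scenes. Suppose that each scene has two possible labels at distance at least $\gamma$, and that every combination of choices occurs in the class. Then every learner has risk at least $\gamma/4$ on some member.*

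*Proof.* Make the choices independently and uniformly. The test scene is absent from the sample with probability at least $1/2$. In that event its choice is independent of the sample, and any prediction has mean error at least $\gamma/2$. ∎

**The design.** Let $k\ge2$, $1\le m\le k-1$, $s=k+m$ and $d\ge s$. Let $M$ be an integer with
$$M\ge(2s)^{1/q}(2n)^{1/(qs)},\tag{7}$$
and put $\delta=1/(6M)$ and $w=\delta/(km)$.

Consider the three slabs of $\Omega$ whose first coordinate lies in $[1/6,2/6]$, $[3/6,4/6]$ and $[5/6,1]$. Each contains at least $M^q$ points of the grid $\delta\mathbb Z^q$. Choose disjoint sets $U_1,\dots,U_s$, each of $\lfloor M^q/s\rfloor$ grid points, one for each of the following *roles*:

- one *leader*, in the first slab;
- $k-m-1$ *bystanders* and the $m$ members of the *red team*, in the second;
- the $m$ members of the *blue team*, in the third.

The other $d-s$ elements are *idle* and sit at the origin. The design is uniform on $U_1\times\dots\times U_s\times\{0\}^{d-s}$, which by (7) has at least $2n$ points. The domain consists of their sub-scenes, in any order. A scene is *full* if all $s$ roles are present.

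**The selectors.** For every map $\sigma:U_1\times\dots\times U_s\to\{\text{red},\text{blue}\}$ define $c_\sigma$ as follows.

If the leader is present, each bystander receives $mw$. Each member of a complete team receives $w$, except that in a full scene only the team named by $\sigma$ does. The leader receives all the remaining weight. This is at least $1-(k-m+1)mw\ge1-\delta$.

If the leader is absent, the weights are uniform on the elements that are not idle. If there are no such elements, they are uniform on all.

**Lemma C.2.** *Every $c_\sigma$ satisfies (D) with $\Lambda=m$ and (R) with $L=6$. On the design, $T_k=0$ and $T_1\le\delta$. For the mechanism $f(X,\mu)=\sum_i\mu_ix_{i,1}$, the weighted mean of the first coordinate, every learner has risk at least $1/(144kM)$ for some $\sigma$.*

*Proof.* *Deletion.* The distance in (D) is the deleted weight plus the losses of the survivors.

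Suppose the leader is absent after the deletion. Every survivor that is not idle then has weight at least $1/s$. Before, it had weight at most $mw\le1/s$, or a uniform weight among at least as many elements. An idle survivor had weight zero, unless all elements were idle. So no survivor loses weight.

Suppose the leader survives. The only other elements that can gain weight are the members of the team not named by $\sigma$ in a full scene, and they gain $mw$ in total. This happens only if a bystander or a member of the named team is deleted, which releases at least $mw$. So the leader loses nothing. A deleted bystander loses only its own weight. A team that had weight and is broken loses $mw$ in total, deleted members included, and at least $w$ of this is deleted weight. Thus (D) holds with constant $m$.

*Regularity.* Distinct scenes of equal length in the domain are at distance $r\ge\delta$. If $r\ge1/6$, then $\|c_\sigma(X)-c_\sigma(X')\|\le1\le6r$. If $r<1/6$, the idle elements and the leader occupy the same indices in both scenes. Without a leader the weights then coincide. With a leader, both vectors give at least $1-\delta$ to one index, so their distance is at most $\delta\le r$.

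*Sparsity.* On the design the weight is carried by the leader, the bystanders and one team, which makes $k$ elements. The leader has at least $1-\delta$.

*Risk.* Changing $\sigma$ at one design point moves weight $mw$ between the second and third slabs. This changes the label there by at least $mw/6=\delta/(6k)$, and changes no other label. Apply Lemma C.1. Revealing the weights of the training scenes discloses $\sigma$ at those scenes only, so the argument is unaffected. ∎

### C.2 The converses

**Theorem 4.2.** Take $m=\min\{\lambda,k-1\}$ and the least $M$ satisfying (7), and apply Lemma C.2. ∎

**Theorem 4.3.** Put $z=\sqrt{\ln n/(q\beta)}$, $k=\max\{2,\lceil z\rceil\}$, $m=1$ and $M=\lceil2(2s)^{1/q}e^{\beta k}\rceil$. Then $s=k+1\le z+3\le d$. Condition (7) holds because $n^{1/(qs)}\le e^{\beta z}\le e^{\beta k}$.

For $1\le j<k$ we have $T_j\le\delta\le e^{-\beta j}$, and $T_j=0$ for $j\ge k$. So the design has the required profile. By Lemma C.2 the risk is at least
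$$C^{-1}k^{-2}e^{-\beta k}\ge C'^{-1}(\ln n)^{-1}e^{-\beta z}.\qquad∎$$

**Proposition 4.4.** Use the construction with $m=1$, $s=d$, $w=\delta/2$ and $d-3$ bystanders, but give the bystanders weight zero when the leader is present. The design is $2$-sparse, and the proof of (R) is unchanged. Each label can be changed separately by at least $\delta/12$. Apply Lemma C.1 with the least $M$ satisfying (7). ∎

**Theorem 4.5.** Let the selector be uniform on the elements whose first coordinate is at least $1/2$, or on all elements if there are none. It is competitive on all scenes. Take $s=k$ and the least $M$ satisfying (7), and place $U_1,\dots,U_k$ in the third slab. With the other elements at the origin, the design is $k$-sparse and (R\*) holds with $L=3$.

For $z\in U_1\times\dots\times U_k$ put
$$\varphi_z(X,\mu)=\min_{a\le k}\ \sum_i\mu_i\,\bigl(\delta-\rho(x_i,z_a)\bigr)_+.$$
Each sum is a mechanism, and minima and maxima of mechanisms are mechanisms. The response of $\varphi_z$ is $\delta/k$ at the design point $z$ and zero at the other design points. The zero function and the maxima of the $\varphi_z$ therefore realize every labeling of the design by $0$ and $\delta/k$. Lemma C.1 gives risk at least $\delta/(4k)\ge C^{-1}n^{-1/(qk)}$. ∎

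**Remark C.3 (Competition is needed in Theorem 4.5).** Take $m=k-1$ in Section C.1, and place the sets $U_j$ in sub-slabs at mutual distance at least $1/(12s)$. This changes $M$ by a factor depending only on $k$.

Extend $c_\sigma$ to all scenes in two steps. First move each state to a nearest point of $\{0\}\cup\bigcup_jU_j$, by a fixed rule. Then apply the rule above if no role is repeated, and otherwise use uniform weights on the elements that are not idle.

A deletion that leaves a repeated role lowers no survivor's weight. One that removes all repetitions deletes weight at least $1/(s+1)$. So (D) holds on all scenes with $\Lambda=s+1=2k$.

A move of size $r$ from a design point becomes, after the projection, a move of size at most $2r$. Either it preserves all roles and changes the weights by at most $12r$, or $2r\ge1/(12s)$. So (R\*) holds with $L=24s$. The lower bound $C^{-1}n^{-1/(q(2k-1))}$ therefore persists for selectors that satisfy (D) on all scenes with $\Lambda=2k$.
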